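# State Equations with Nonlinear Activations Are Hard to Learn from Quantized Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oymak proved that stochastic gradient descent (SGD) learns a stable state equation $h_{t+1}=\phi(Ah_t+Bu_t)$ from a trajectory of near-linear length, provided that the slope of $\phi$ lies in $[\beta,1]$ with $\beta>0$, $B$ is well-conditioned, and the inputs are Gaussian. We determine how far the Gaussian assumption can be relaxed. Rounding the inputs to any fixed precision already makes the required length exponential in the state dimension $n$, however close $\beta<1$ is to $1$. For grid spacing $\Delta$, condition number at most $2$ and $\beta\ge1/2$, the worst-case length is $\exp(\Theta((1-\beta)^4\Delta^2n))$ up to a near-linear factor, and SGD attains this bound. Binary inputs show two transitions. Exponential growth begins at $1-\beta\asymp n^{-1/4}$, and identification becomes impossible at $1-\beta\asymp(\log n)^{-1/2}$. Finally, for i.i.d. subgaussian input entries, the state covariance has a dimension-free lower bound for all slopes and condition numbers if and only if the input distribution has a density.

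## 1 Introduction

A dynamical system can be identified only if its input drives the state in every direction. For a linear system with independent inputs, the state covariance depends on the input only through its covariance. Random signs and Gaussian noise therefore excite it equally well. This matters in practice, since digital test signals are quantized and often binary. We ask whether the same is true of the recurrent neural network (RNN) state equation

$$h_{t+1}=\phi(Ah_t+Bu_t),\tag{1.1}$$

with state $h_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and entrywise activation $\phi$.

Oymak [1] showed that SGD recovers $(A,B)$ from $\tilde O(n+p)$ samples when $\|A\|<1$, $B$ is well-conditioned, and $0<\beta\le\phi'\le1$. The central estimate is a lower bound on the state covariance. Its proof splits off from $Bu_t$ a summand with independent entries, which requires Gaussian inputs. Other input distributions are among the open problems of that paper. We show that the result itself can fail for them.

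**Contributions:** For Gaussian inputs rounded to a grid, we prove lower and upper bounds on the trajectory length whose exponents match up to absolute constants. The lower bound applies to every algorithm and uses a single smooth odd activation for all dimensions. For binary inputs we obtain the same exponent, and we locate a second threshold beyond which no input sequence identifies the system. We then characterize the input distributions that give a dimension-free covariance bound, and we extend the SGD guarantee to all of them. We also give small systems that cannot be identified from a binary input sequence, for every leaky ReLU and every odd nonlinear activation in Oymak's class.

### 1.1 Related Work

**Nonlinear state equations:** The closest work after [1] is that of Bahmani and Romberg [2]. Their Theorem 1 states an $\tilde O(n+p)$ guarantee for nearly linear activations and inputs with independent symmetric entries. Our lower bound is a counterexample to that theorem as stated in its arXiv version (see Section 6). Our upper bounds provide conditions under which a guarantee of this kind holds. The works [3–6] add process noise outside the activation, and this noise excites the state directly.

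**Lower bounds:** Exponential lower bounds are known for under-actuated linear systems [7], for the ReLU link, which is flat on a half-line [5], and for features that are informative only in a rarely visited region [8]. Our systems are fully actuated, and every output entry reveals its pre-activation exactly. It is classical that inputs with few levels can fail to identify nonlinear models such as Volterra filters, because powers of the input become linearly dependent [9, 10]. The obstruction here persists for arbitrarily fine grids with infinitely many levels.

**Techniques:** We pass from anti-concentration to the data matrix by the small-ball method [11, 12]. The SGD step combines the argument of [1, Theorem 4.1] with the usual randomized Kaczmarz estimate [13]. The hard instances use Ramanujan graphs [14]. The logarithmic loss from restricting to sign vectors is familiar from converses to the expander mixing lemma [15]. The one-dimensional fact behind our dichotomy, that differentiation of Lipschitz functions is closable only with respect to absolutely continuous measures, is also known; see [16].

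## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_{\min}$ for the smallest singular value, $\Sigma[\cdot]$ for covariance, and $\mathbf 1$ for the all-ones vector. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

**Setup:** Throughout, $p\ge n\ge2$ and $h_0=0$. All input entries are i.i.d. with law $\nu$. We assume that $X\sim\nu$ is centered and $K$-subgaussian, meaning $\mathbb Ee^{sX}\le e^{K^2s^2/2}$ for all $s$. The learner knows $\phi$ and observes $(u_t,h_{t+1})_{t=0}^N$ without noise. Put

$$x_t=\begin{bmatrix}h_t\\u_t\end{bmatrix},\qquad \Theta_\star=[A\ \ B].$$

Our activations are invertible, so the data determine $\Theta_\star$ exactly when $x_0,\dots,x_N$ span $\mathbb R^{n+p}$.

**Approach:** The upper bounds use Algorithm 1 of [1] with unit scaling. Each iteration draws $t$ uniformly from $\{1,\dots,N\}$ and takes a gradient step on $\frac12\|h_{t+1}-\phi(\Theta x_t)\|^2$, with learning rate $\eta=1/\max_t\|x_t\|^2$. We say that *SGD converges with rate $\gamma$* if, with probability at least $1-2e^{-p}$ over the trajectory,

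$$\mathbb E\|\Theta_\tau-\Theta_\star\|_F^2\le\Big(1-\frac{\gamma}{p+\log N}\Big)^\tau\|\Theta_0-\Theta_\star\|_F^2$$

for every $\Theta_0$ and $\tau\ge0$. This expectation is over the sampled indices.

## 3 Main Results

### 3.1 Preliminaries

**Definition 3.1 (System class).** Let $0<\beta<1$ and $\kappa\ge2$. An activation is *$\beta$-increasing* if $\phi(0)=0$ and all its difference quotients lie in $[\beta,1]$. We write $\phi'$ for a Borel version of its derivative with values in $[\beta,1]$. The class $\mathcal S$ consists of the systems $(\phi,A,B)$ with $\phi$ $\beta$-increasing and

$$\|A\|\le\tfrac12,\qquad \kappa^{-1}\le s_{\min}(B)\le\|B\|\le1.$$

The normalization $\|B\|\le1$ can always be arranged by rescaling the state and the activation. We study two worst-case quantities.

- $\lambda^\star$ is the infimum of $\lambda_{\min}(\Sigma[h_t])$ over $\mathcal S$ and $t\ge1$.
- $N^\star$ is the least $N$ such that, for every system in $\mathcal S$, the data determine $(A,B)$ with probability at least $1/2$. Always $N^\star\ge n+p-1$.

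For Gaussian inputs, Lemma 3.2 and Theorem 3.3 of [1] give $\lambda^\star\ge\beta^2/\kappa^2$ and near-linear sample complexity. For other inputs the relevant measure of nonlinearity turns out to be

$$\xi=\kappa(1-\beta).$$

The range $\xi\le1$ includes all $\beta\ge1/2$ when $\kappa=2$.

### 3.2 Learning from Quantized Inputs

**Theorem 3.2 (Main result).** *Let $\nu$ be the law of a standard Gaussian rounded to the nearest point of $\Delta\mathbb Z$, where $0<\Delta\le1$. Suppose $\xi\le1$ and set $\mathcal E=\xi^4\Delta^2n$. Then*

$$c\kappa^{-2}e^{-C\mathcal E}\le\lambda^\star\le C\kappa^{-2}e^{-c\mathcal E},\qquad c\,e^{c\mathcal E}\le N^\star\le Ce^{C\mathcal E}p\log(\kappa p).$$

*If $N\ge Ce^{C\mathcal E}p\log(\kappa p)$, SGD converges with rate $c\kappa^{-2}e^{-C\mathcal E}$ for every system in $\mathcal S$.*

*Without the assumption $\xi\le1$, the same conclusions hold with $\mathcal E=\Delta^2n$ and constants depending on $\beta,\kappa$.*

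**Sample complexity:** Fix $\beta$ and $\kappa$. The covariance bound stays dimension-free exactly when $\Delta=O(n^{-1/2})$. Thus $\frac12\log_2n-O(1)$ fractional bits per input entry are necessary and sufficient. When $p$ is polynomial in $n$, the sample complexity is polynomial exactly when $\Delta=O(\sqrt{\log n/n})$.

The lower bounds follow from the next statement, which covers every lattice input and also excludes approximate recovery.

**Theorem 3.3 (Indistinguishable systems).** *Suppose $\nu$ is supported on $\Delta\mathbb Z$ and $\xi\le1$. Set $\mathcal E=\xi^4\Delta^2n$. There is a smooth odd $\beta$-increasing $\phi$, depending only on $\beta,\kappa,\Delta$, with the following property. For every $p\ge n$ there are a unit vector $v$ and a matrix $B$ with singular values in $[\kappa^{-1},1]$ such that*

$$\mathbb P\big(v^T\phi(Bu)\ne0\big)\le2e^{-c\mathcal E/K^2},\qquad \mathbb E\big(v^T\phi(Bu)\big)^2\le CK^2\kappa^{-2}e^{-c\mathcal E/K^2}.$$

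*The systems with $A=\frac12vv^T$ and $A=-\frac12vv^T$ produce identical data with probability at least $1-2Ne^{-c\mathcal E/K^2}$.*

On that event, any estimate has spectral error at least $1/2$ for one of the two systems. This is the error of the trivial estimate $\hat A=0$.

**Computational complexity:** A longer trajectory does not make SGD fast. Take $A=0$ in Theorem 3.3. An update changes $\hat Av$ only if the sampled state has $v^Th_t\ne0$. For every $N$ and all learning rates, $\hat Av$ therefore keeps its initial value for $\tau$ iterations with probability at least $1-2\tau e^{-c\mathcal E/K^2}$.

### 3.3 Learning from General Inputs

**Theorem 3.4 (A density is necessary and sufficient).**

1. *Suppose $\nu$ has a density. For all $\beta,\kappa$ there are $c,C>0$, depending only on $\nu,\beta,\kappa$, such that $\lambda^\star\ge c$ for all $p\ge n$. If $N\ge Cp\log^3p$, SGD converges with rate $c/\log^2p$ for every system in $\mathcal S$.*
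2. *Suppose the singular part of $\nu$ has mass $\sigma>0$. For all $\beta,\kappa$ with $\xi\ge2/\sigma$, we have $\lambda^\star\to0$ as $n\to\infty$.*

In the first part the density may be unbounded and discontinuous, and its support may be disconnected. The second part applies, for example, to a clipped Gaussian, because clipping creates atoms.

## 4 Main Ideas and Proof Strategy

A small example shows the obstruction. Let $B=I-\frac2n\mathbf 1\mathbf 1^T$, which is orthogonal. Define

$$\phi(j\Delta+x)=\tfrac23(j\Delta+x/2)\qquad(j\in\mathbb Z,\ |x|\le\Delta/4),$$

and interpolate linearly in between. The slopes of $\phi$ are $1/3$ and $1$. If $u\in\Delta\mathbb Z^n$ has average $\bar u$ with $|\bar u|\le\Delta/8$, then

$$\phi(Bu)=\phi(u-2\bar u\mathbf 1)=\tfrac23(u-\bar u\mathbf 1).$$

This vector is orthogonal to $\mathbf 1$. The condition on $\bar u$ fails with probability exponentially small in $\Delta^2n$.

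The activation separates the lattice part of its argument from a small common offset and scales the two differently. The next result states this mechanism in general.

**Theorem 4.1 (Deterministic cancellation).** *Let $M,F$ be matrices of the same size, and let $v$ be a unit vector with $v^TM=0$. Let $\psi$ be smooth and odd with $|\psi'|\le L$. For $0<\epsilon\le(1-\beta)/(2L)$ and $s>0$, set*

$$B=\frac{M+\epsilon F}{s},\qquad \phi(x)=\frac{1-\epsilon L}{s}\,(\mathrm{id}+\epsilon\psi)^{-1}(sx).$$

*Then $\phi$ is smooth, odd and $\beta$-increasing, and for every $u$,*

$$|v^T\phi(Bu)|\le\frac\epsilon s\,\|Fu-\psi(Mu)\|.$$

To use this with $\beta$ near $1$, the matrix $F$ must have much larger norm than $M$, so that $\epsilon F$ repairs the singularity of $M$. At the same time, $Fu$ must be an entrywise Lipschitz function of $Mu$. The spectral gap of an expander lets us meet both requirements.

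All upper bounds go through one anti-concentration property.

**Assumption 1 (Exciting input).** There are $r,q\in(0,1/2]$ such that, for every $\phi,B$ allowed in $\mathcal S$, every unit $v$, and all $b\in\mathbb R^n$ and $y\in\mathbb R$, the function

$$f(u)=v^T\phi(Bu+b)\tag{4.1}$$

satisfies $\mathbb P(|f(u)-y|\ge r)\ge q$.

**Theorem 4.2 (General result).** *Under Assumption 1, $\lambda^\star\ge qr^2$. If $N\ge Cq^{-1}p\log\frac p{qr}$, then $N^\star\le N$ and SGD converges with rate $c\beta^2qr^2$ for every system in $\mathcal S$. The constants depend only on $K$.*

We verify the assumption in two ways.

- For discrete inputs, we shift the input by a distance $\Lambda$ along $B^Tv$. The linear part of $f$ gains order $\Lambda/\kappa$. Rounding the shift loses at most order $(1-\beta)(\Lambda\Delta\sqrt n)^{1/2}$. The gain dominates once $\Lambda\gtrsim1+\xi^2\Delta\sqrt n$, and the change of measure costs $e^{O(\Lambda^2)}$.
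- For inputs with a density, we bound the total effect on one neuron of fixing individual input entries. This reduces the problem to a compactness argument on the real line.

## 5 Learning from Binary Inputs

A rounded Gaussian has unbounded support, so it eventually produces an informative input. Binary inputs need not do so, and a second transition appears.

**Theorem 5.1 (Binary inputs).** *Let $\nu$ be uniform on $\{-1,1\}$ and suppose $\xi\le1$. There are absolute constants $c_1,C_1>0$ such that the following hold.*

1. *If $\xi^2\log n\le c_1$, the bounds of Theorem 3.2 on $\lambda^\star$, $N^\star$ and SGD hold with $\mathcal E=\xi^4n$.*
2. *If $\xi^2\log n\ge C_1$, then $\lambda^\star=0$ and $N^\star=\infty$. Moreover, two systems in $\mathcal S$ with the same $\phi,B$ and with $\|A-A'\|=1$ have identical trajectories for every binary input sequence.*

For fixed $\kappa$ this gives three regimes.

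| Nonlinearity | Worst-case trajectory length |
|---|---|
| $1-\beta\lesssim n^{-1/4}$ | $\tilde\Theta(n+p)$ |
| $n^{-1/4}\ll1-\beta\le c/\sqrt{\log n}$ | $\exp(\Theta((1-\beta)^4n))$, up to a factor $p\log p$ |
| $1-\beta\ge C/\sqrt{\log n}$ | infinite |

In the last regime, neither adaptive input design nor restarts from $h_0=0$ help.

## 6 Explicit Examples

The activations in the preceding lower bounds have oscillating derivatives. The first two examples show that standard activations also fail on binary inputs, if the condition number of $B$ may depend on $\phi$.

**Leaky ReLU:** Let $\phi(x)=\max(\beta x,x)$ with any $0<\beta<1$, and let $n=p=11$. Two neurons have pre-activations $Ra+a'$ and $-Ra$, where $a,a'$ are input bits and $R=48/(1-\beta)$. Their outputs sum to a number in $[47,49]$. Let $Y_t$ be one eighth of the sum of these two entries of $h_t$. Then $Y_t\in[5,7]$ for $t\ge1$.

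The remaining neurons form three identical blocks. Each block has its own input bits $s_1,s_2,s_3$ and pre-activations

$$z_2=6(s_1+s_2)+s_3-Y_t,\qquad z_1=z_2+(1+2\beta)s_1-s_2,\qquad z_3=-3s_1+s_2.$$

Here $\|A\|=\sqrt{12}/8<0.44$. The diagonal blocks of $B$ have determinants $R$ and $2(1-\beta)$, so $B$ is invertible. For $t\ge1$, both $z_1$ and $z_2$ are positive if $s_1=s_2=1$, and both are negative otherwise. This gives the following values.

| $(s_1,s_2)$ | $\phi(z_1)-\phi(z_2)$ | $\beta\phi(z_3)$ |
|---|---|---|
| $(1,1)$ | $2\beta$ | $-2\beta^2$ |
| $(1,-1)$ | $2\beta+2\beta^2$ | $-4\beta^2$ |
| $(-1,1)$ | $-2\beta-2\beta^2$ | $4\beta$ |
| $(-1,-1)$ | $-2\beta^2$ | $2\beta$ |

Every row sums to $2\beta(1-\beta)$. Since the three blocks give the same sum, all $h_t$ with $t\ge2$ lie in a subspace of codimension two. Some unit vector $v$ is therefore orthogonal to the whole trajectory, including $h_1$. The matrices $A$ and $A+vv^T/20$ explain the same data. No single binary input sequence identifies this system.

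**Odd activations:** Let $\phi$ be odd, $\beta$-increasing and nonlinear, and put $g=\phi^{-1}$. There are $a,y>0$ with $g(ay)g(1)\ne g(a)g(y)$. Otherwise $g$ would be a multiple of a power function on $(0,\infty)$, and hence linear because it is bi-Lipschitz. Define an invertible $2\times2$ matrix by

$$B(1,1)^T=(g(y),g(ay))^T,\qquad B(1,-1)^T=(g(1),g(a))^T.$$

With $A=0$ and binary inputs, every state is a multiple of $(1,a)^T$, so $A$ cannot be identified.

**Comparison with [2]:** Take $\phi,B,v$ from the proof of Theorem 3.3 with $\beta=0.99$, $\kappa=2$, $\Delta=1$ and $p=n$. Consider $A=\frac12vv^T$ with input matrix $[B\ B]$ and $2n$ random signs. This amounts to driving $B$ with sums of two signs, so identification needs $e^{\Omega(n)}$ samples.

In the notation of [2], its assumptions hold with $\lambda=0.99$, $\varLambda=1$, $F\equiv0.995I$, $\varepsilon=0.005$, $\alpha=K=2$, $\eta=3$ and unit input scaling. All column norms lie in $[1/2,1]$, and zeroing one column leaves the smallest singular value at least $1/2$. The constant that [2, Theorem 1] requires to be positive thus satisfies

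$$\theta\ge0.6\cdot0.985/2-0.01\sqrt{\log30}>1/4.$$

That theorem would give recovery from $\tilde O(n)$ samples, so it needs an additional hypothesis.

## 7 Conclusions

The Gaussian inputs of [1] can be replaced by any centered subgaussian law with a density, at a logarithmic cost. They can be rounded to a grid only if the precision grows with the dimension. Several questions remain open.

- **Constants:** Our exponents and thresholds match only up to absolute constants. We have not optimized these, and $C_1$ in Theorem 5.1 is very large.
- **Standard activations:** Our exponential lower bounds are worst-case over $\beta$-increasing functions. How much precision does leaky ReLU itself need?
- **Singular inputs:** Theorem 3.4 shows that the covariance degenerates for every law without a density. Beyond lattice laws, we do not determine the sample complexity.

## A Deterministic Cancellation and the Hard Instances

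**Proof of Theorem 4.1.** The derivative of $\phi$ lies between $\frac{1-\epsilon L}{1+\epsilon L}\ge1-2\epsilon L\ge\beta$ and $1$. Smoothness and oddness pass to the inverse function. By definition,

$$\phi\Big(\frac{Mu+\epsilon\psi(Mu)}s\Big)=\frac{1-\epsilon L}sMu,$$

which is orthogonal to $v$. The argument on the left differs from $Bu$ by $\frac\epsilon s(\psi(Mu)-Fu)$, and $\phi$ is $1$-Lipschitz. ∎

We use the following published result.

**Theorem A.1 ([14, Theorem 1.1]).** *For every size $m$ and every integer $d\ge3$, there is a sum $G$ of $d$ permutation matrices of size $m\times m$ with $\|G-\frac dm\mathbf 1\mathbf 1^T\|\le2\sqrt{d-1}$.*

### A.1 Proof of Theorem 3.3

We may take $p=n$, since zero columns can be appended to $B$. Let $k=\lceil16/\xi\rceil$, and take $G$ from Theorem A.1 with size $n$ and degree $k^2$. Set

$$v=\frac{\mathbf 1}{\sqrt n},\qquad d_0=k^2+6k,\qquad F=d_0vv^T,\qquad M=6kI+G-F.$$

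Then $Mv=0$ and $v^TM=0$. On $v^\perp$, the singular values of $M$ lie in $[4k,8k]$.

Choose a smooth, odd, $\Delta$-periodic $\psi$ with $|\psi'|\le1$ and $\psi(x)=-x$ for $|x|\le\Delta/5$. A mollified triangular wave has these properties. Apply Theorem 4.1 with

$$L=1,\qquad s=8k,\qquad \epsilon=\frac8{\kappa(k+6)}\le\frac{1-\beta}2.$$

The resulting $\phi$ does not depend on $n$. The matrix $B$ has singular value $\epsilon d_0/s=1/\kappa$ along $v$, and its other singular values lie in $[1/2,1]$.

Let $Z=v^Tu$, which is $K$-subgaussian. Since $(6kI+G)u\in\Delta\mathbb Z^n$, periodicity gives $\psi(Mu)=\psi(-Fu)$. Every entry of $Fu$ equals $d_0Z/\sqrt n$. Hence $\psi(Mu)=Fu$ whenever

$$|Z|\le z_0:=\frac{\Delta\sqrt n}{5d_0}.$$

For every lattice input we also have $\|Fu-\psi(Mu)\|\le2d_0|Z|$. Theorem 4.1 now gives

$$|v^T\phi(Bu)|\le\frac{2|Z|}\kappa\,\mathbb 1\{|Z|>z_0\}.$$

Because $d_0\le C/\xi^2$, we have $z_0\ge c\sqrt{\mathcal E}$. Both displayed bounds of the theorem follow from the subgaussian tail of $Z$.

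Finally, suppose $v^T\phi(Bu_t)=0$ for all $t<N$. For either $A=\pm\frac12vv^T$, induction gives $Ah_t=0$ and $h_{t+1}=\phi(Bu_t)$ for all $t\le N$. A union bound completes the proof. ∎

### A.2 Proof of Theorem 5.1, part 2

Now we need $\psi(Mu)=Fu$ on the entire cube. We repeat a fixed construction at $J$ scales and let $\psi$ read one digit per scale.

**One scale.** Let $Q=6000$, $m=Q^2$, $e=\mathbf 1_m/Q$ and $\Pi=I_m-ee^T$. Take $G$ from Theorem A.1 with size $m$ and degree $100$. Form a matrix $H$ that has, for each $i\ne j$, $G_{ij}$ columns with entry $5$ in row $i$, entry $-5$ in row $j$, and zeros elsewhere. Each row of $H$ has $\ell_1$ norm at most $1000$, and $HH^T=25(200I-G-G^T)$. Also set

$$W=I_{m/3}\otimes(2,-1,-1)^T,\qquad V=I_{m/3}\otimes(1,1,1)^T.$$

These matrices satisfy

$$4000\,\Pi\preceq HH^T\preceq6000\,\Pi,\qquad WW^T\preceq6\,\Pi,\qquad 3ee^T\preceq VV^T\preceq3I.$$

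**Many scales.** Let $J=\lfloor\log_mn\rfloor-1$. If $C_1$ is large enough, then $J\xi^2\ge256000$. For a matrix $Y$ with $m$ rows, define

$$T(Y)=[Y^{(0)}\ \cdots\ Y^{(J-1)}],\qquad Y^{(k)}=I_{m^{J-1-k}}\otimes Y\otimes e^{\otimes k}.$$

Put $v=e^{\otimes J}$. The projections $I\otimes\Pi\otimes(ee^T)^{\otimes k}$, for $0\le k<J$, sum telescopically to $I-vv^T$. So for a unit vector $y$ with $\alpha=v^Ty$,

$$4000(1-\alpha^2)\le\|T(H)^Ty\|^2\le6000(1-\alpha^2),$$
$$\|T(W)^Ty\|^2\le6(1-\alpha^2),\qquad 3J\alpha^2\le\|T(V)^Ty\|^2\le3J.$$

Define

$$M=[T(H)\ \ T(W)],\qquad F=[0\ \ T(V)],\qquad \epsilon^2=\frac{4000}{J\kappa^2}.$$

Then $v^TM=0$ and $\epsilon\le(1-\beta)/8$. Using

$$0.9\|b\|^2-9\|a\|^2\le\|a+b\|^2\le1.1\|b\|^2+11\|a\|^2$$

and $\kappa\ge2$, we obtain

$$\frac{10^4}{\kappa^2}\le3946(1-\alpha^2)+\frac{10800\,\alpha^2}{\kappa^2}\le\|(M+\epsilon F)^Ty\|^2\le6066+3300\le10^4.$$

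Thus $B=(M+\epsilon F)/100$ has singular values in $[\kappa^{-1},1]$.

**Reading the digits.** Fix a binary $u$ and a row $i$. At scale $k$, this row of $W^{(k)}$ has exactly one nonzero entry, equal to $2Q^{-k}$ or $-Q^{-k}$. Let $s_k$ be the input bit that it multiplies. Then

$$(Mu)_i=\sum_{k<J}d_kQ^{-k},\qquad (Fu)_i=\sum_{k<J}s_kQ^{-k},$$

where the $d_k$ are integers with $|d_k|\le1002$. Modulo $5$, the digit $d_k$ lies in $\{2,4\}$ if $s_k=1$ and in $\{3,1\}$ if $s_k=-1$. So $d_k$ determines $s_k$ by a rule that does not depend on $i$ or $u$.

Suppose two digit strings first differ at position $k$. Their values of $(Mu)_i$ differ by at least

$$Q^{-k}\Big(1-\frac{2004}{Q-1}\Big)\ge0.66\,Q^{-k},$$

while their values of $(Fu)_i$ differ by at most $2.01\,Q^{-k}$. Hence $(Mu)_i\mapsto(Fu)_i$ is a well-defined odd function on a finite symmetric set, with Lipschitz constant below $3.1$. Interpolating smoothly and taking the odd part gives a function $\psi$ with $|\psi'|\le4$. Theorem 4.1 with $L=4$ and $s=100$ shows that $v^T\phi(Bu)=0$ for every binary $u$.

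**Dimensions.** The matrix $B$ has $m^J$ rows and at most $202m^J\le n$ columns. Append zero columns until there are $p$. Then append orthonormal rows, orthogonal to the existing rows, until there are $n$. Extend $v$ by zeros. The singular value bounds and the identity $v^T\phi(Bu)=0$ are preserved. As in Section A.1, the choices $A=\pm\frac12vv^T$ give the same trajectory, contained in $v^\perp$, for every binary input sequence. ∎

### A.3 Proof of Theorem 3.4, part 2

Choose a compact Lebesgue-null set of $\nu$-measure at least $\sigma/2$. Given $\delta>0$, choose a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ on this set and has $\int\chi\le\delta$. Set

$$\psi(x)=\int_0^x\chi,\qquad \phi(x)=\beta x+(1-\beta)\psi(x),\qquad \alpha=\mathbb E\chi(X),\qquad \theta=\frac\beta{\beta+(1-\beta)\alpha}.$$

Let $v=\mathbf 1/\sqrt n$, $A=0$ and $B=I-\theta vv^T$, with zero columns appended if $p>n$. Since $1-\theta\ge(1-\beta)\sigma/2\ge1/\kappa$, this system lies in $\mathcal S$.

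Put $Z=n^{-1/2}\sum_{i\le n}u_i$. Taylor's theorem and the identity $\beta(1-\theta)=(1-\beta)\alpha\theta$ give

$$\frac{v^T\phi(Bu)}{1-\beta}=\frac1{\sqrt n}\sum_{i\le n}\psi(u_i)+\theta Z\Big(\alpha-\frac1n\sum_{i\le n}\chi(u_i)\Big)+O\Big(\frac{\|\chi'\|_\infty Z^2}{\sqrt n}\Big).$$

The first term has variance at most $\delta^2$. The other two tend to zero in $L^2$, because $\mathbb EZ^4$ is bounded. Hence $\limsup_n\lambda^\star\le\delta^2$ for every $\delta>0$. ∎

## B Properties of the Data Matrix

**Proof of Theorem 4.2.** Condition on $h_{t-1}$ and apply Assumption 1 with $b=Ah_{t-1}$ and $y=\mathbb E[v^Th_t]$. This gives $\lambda^\star\ge qr^2$.

**Row norms.** We have $\|h_{t+1}\|\le\frac12\|h_t\|+\|u_t\|$. The standard tail bound for the norm of a subgaussian vector then gives

$$\max_{t\le N}\|x_t\|\le R:=C\sqrt{p+\log N}$$

with probability at least $1-e^{-p}$.

**Smallest eigenvalue.** Fix a unit vector $\theta=(\theta_1,\theta_2)\in\mathbb R^n\times\mathbb R^p$. We claim that for $t\ge2$,

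$$\mathbb P\big(|\theta^Tx_t|\ge r/2\ \big|\ u_0,\dots,u_{t-2}\big)\ge q.$$

If $\|\theta_1\|\ge1/2$, condition also on $u_t$ and apply Assumption 1 to $u_{t-1}$. Otherwise $\|\theta_2\|\ge1/2$. In that case condition also on $u_{t-1}$ and apply the assumption to $u_t$, with $\phi=\mathrm{id}$ and a matrix with orthonormal rows whose first row is $\theta_2^T/\|\theta_2\|$.

The number of even $t\in[2,N]$ with $|\theta^Tx_t|\ge r/2$ therefore dominates a binomial variable with mean at least $qN/3$. By Chernoff's bound, it is at least $qN/6$ with probability at least $1-e^{-qN/24}$.

Take a union bound over an $r/(4R)$-net of the sphere, of size at most $(1+8R/r)^{2p}$. Our choice of $N$ makes the failure probability at most $e^{-p}$. On both events, every unit $\theta$ has $|\theta^Tx_t|\ge r/4$ for at least $qN/6$ indices. Thus

$$\frac1N\sum_{t=1}^Nx_tx_t^T\succeq\frac{qr^2}{96}I.\tag{B.1}$$

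In particular, the data determine the weights.

**SGD.** Let $w$ be a row of $\Theta_\tau-\Theta_\star$, viewed as a column vector. An update replaces it by $w_+=w-\eta s\langle x_t,w\rangle x_t$. Here $s\in[\beta^2,1]$ is the product of a derivative and a difference quotient of $\phi$. Since $\eta\|x_t\|^2\le1$,

$$\|w_+\|^2=\|w\|^2-\eta s\,(2-\eta s\|x_t\|^2)\langle x_t,w\rangle^2\le\|w\|^2-\eta\beta^2\langle x_t,w\rangle^2.$$

Average over $t$, apply (B.1) and $\eta\ge R^{-2}$, sum over the rows, and iterate. ∎

## C Excitation by Discrete Inputs

In this section $f$ is as in (4.1) and $w=B^Tv/\|B^Tv\|$. For binary inputs we set $\Delta=1$.

**Lemma C.1 (Change of measure).** *Let $u\sim\nu^{\otimes p}$. Suppose $u'$ is coupled with $u$, and its likelihood ratio with respect to $\nu^{\otimes p}$ has second moment at most $H$. If $\mathbb P(f(u')-f(u)\ge2r)\ge1/2$, then $\mathbb P(|f(u)-y|\ge r)\ge1/(16H)$ for every $y$.*

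*Proof.* Call the last probability $q$. By Cauchy–Schwarz, the same event for $u'$ has probability at most $\sqrt{qH}$. One of the two events occurs whenever $f(u')-f(u)\ge2r$. Hence $1/2\le q+\sqrt{qH}\le2\sqrt{qH}$. ∎

Call a random vector $\zeta$ a *discrete shift with mean $m$* if its entries are independent, $\mathbb E\zeta=m$, and $\operatorname{var}\zeta_j\le2\Delta|m_j|$. It may depend on $u$. The columns $B_j$ satisfy $\|B_j\|\le1$ and $\sum_j\|B_j\|^2\le n$, so Cauchy–Schwarz gives

$$\mathbb E\|B(\zeta-m)\|^2\le2\Delta\sum_j|m_j|\,\|B_j\|^2\le2\Delta\|m\|\sqrt n.\tag{C.1}$$

**Lemma C.2 (Gain from a shift).** *Suppose $\xi\le1$. For all vectors $u,\zeta$ with $\langle w,\zeta\rangle\ge0$,*

$$\kappa\big(f(u+\zeta)-f(u)\big)\ge\tfrac34\langle w,\zeta\rangle-\tfrac\xi2\|B\zeta\|.\tag{C.2}$$

*Let $\Lambda=3200(1+\xi^2\Delta\sqrt n)$. If $\zeta$ is a discrete shift whose mean satisfies $\|m\|\le\Lambda$ and $\langle w,m\rangle\ge5\Lambda/6$, then $f(u+\zeta)-f(u)\ge2/\kappa$ with probability at least $1/2$.*

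*Proof.* We have $f(u+\zeta)-f(u)=v^TDB\zeta$ for a diagonal matrix $D$ with entries in $[\beta,1]$. Inequality (C.2) follows from $\|D-\frac{1+\beta}2I\|\le\frac{1-\beta}2$, $\|B^Tv\|\ge1/\kappa$ and $\beta\ge1/2$.

Next, $\operatorname{var}\langle w,\zeta\rangle\le2\Lambda$. By this bound, (C.1) and Markov's inequality, with probability at least $1/2$ both

$$\langle w,\zeta\rangle\ge\frac{5\Lambda}6-\sqrt{8\Lambda}\ge\frac{5\Lambda}6-\frac\Lambda{20},\qquad \xi\|B\zeta\|\le\Lambda+\big(8\Lambda\xi^2\Delta\sqrt n\big)^{1/2}\le\Lambda+\frac\Lambda{20}.$$

On this event the right side of (C.2) is at least $\Lambda/16\ge2$. ∎

**Lemma C.3 (Rounded Gaussian).** *If $\xi\le1$, the rounded Gaussian satisfies Assumption 1 with $r=1/\kappa$ and $q=e^{-4\Lambda^2}/16$. For arbitrary $\beta,\kappa$, it satisfies the assumption with $r=1/2$ and $q=e^{-C(1+\Delta^2n)}$, where $C$ depends on $\beta,\kappa$.*

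*Proof.* Write $u=\operatorname{rd}(g)$, where $g$ is a standard Gaussian vector and $\operatorname{rd}$ is the rounding map. Let $\varrho$ be the scalar Gaussian density. The function $a\mapsto\mathbb E\operatorname{rd}(g_1+a)$ vanishes at zero and has derivative

$$\Delta\sum_{k\in\mathbb Z}\varrho\big((k+\tfrac12)\Delta-a\big)\ge1-\Delta\varrho(0)\ge\tfrac12.$$

The first inequality holds because the error of a midpoint sum is at most $\Delta/2$ times the total variation of $\varrho$.

For any $m\in\mathbb R^p$ we can therefore choose $a\in\mathbb R^p$ with $|a_j|\le2|m_j|$ such that $u'=\operatorname{rd}(g+a)$ has mean $m$. Each entry of $\zeta=u'-u$ takes only the values $\Delta\lfloor a_j/\Delta\rfloor$ and $\Delta\lceil a_j/\Delta\rceil$. These do not have opposite signs, so $\operatorname{var}\zeta_j\le\Delta|m_j|$. Thus $\zeta$ is a discrete shift with mean $m$.

The likelihood ratio of $u'$ is the conditional expectation of $e^{\langle a,g\rangle-\|a\|^2/2}$ given $u$. By Jensen's inequality, its second moment is at most $e^{\|a\|^2}\le e^{4\|m\|^2}$. For the first claim, take $m=\Lambda w$ and apply Lemmas C.2 and C.1.

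For the second claim, take $m=\Lambda'B^\dagger v$, where $B^\dagger$ is the pseudoinverse and $\Lambda'=16\kappa\beta^{-2}(1+\Delta\sqrt n)$. Then $Bm=\Lambda'v$ and $\|m\|\le\kappa\Lambda'$. By (C.1), with probability at least $1/2$,

$$f(u')-f(u)\ge\beta\Lambda'-\|B(\zeta-m)\|\ge\beta\Lambda'/2\ge1.$$

Lemma C.1 applies again. ∎

**Lemma C.4 (Random signs).** *If $\xi\le1$ and $\xi^2\log n\le c_1$, binary inputs satisfy Assumption 1 with $r=1/(\kappa\Lambda)$ and $q=e^{-\Lambda^2}/16$.*

*Proof.* Let $S=\{j:|w_j|>1/\Lambda\}$, so that $|S|\le\Lambda^2$.

Suppose first that $\sum_{j\in S}w_j^2\le1/6$. Set $m_j=\Lambda w_j$ outside $S$ and $m_j=0$ on $S$. Obtain $u'$ by resetting each $u_j$ to $\operatorname{sign}(m_j)$, independently with probability $|m_j|\le1$. Then $u'-u$ is a discrete shift with mean $m$. The likelihood ratio $\prod_j(1+m_ju_j)$ has second moment at most $e^{\Lambda^2}$. Lemmas C.2 and C.1 give the claim.

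Otherwise, order the coordinates so that $|w_1|\ge|w_2|\ge\cdots$, and put $\ell=1+2\log\Lambda$. Since $\sum_{k\le|S|}1/k\le\ell$, some $k\le\Lambda^2$ satisfies $kw_k^2\ge1/(6\ell)$. Let $z$ contain the signs of $w_1,\dots,w_k$, followed by zeros. Then

$$\langle w,z\rangle\ge\sqrt{k/(6\ell)},\qquad \|Bz\|\le\sqrt k.$$

We have $\ell\le C\log n$, so a small $c_1$ ensures $\xi\le1/(2\sqrt{6\ell})$. Apply (C.2) with $\zeta=2z$. Changing the first $k$ input bits from those of $-z$ to those of $z$ increases $f$ by at least $1/(\kappa\sqrt{6\ell})\ge2r$. For every value of the other bits, one of these two patterns therefore gives $|f-y|\ge r$. Each pattern has probability $2^{-k}\ge e^{-\Lambda^2}$. ∎

## D Excitation by Inputs with a Density

In this section $\nu$ has a density, and constants may depend on $\nu$. We write $u^{j\to x}$ for $u$ with its $j$th entry replaced by $x$. In the next lemma $x$ may lie outside the support of $\nu$, which is what lets us handle densities with gaps.

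**Lemma D.1 (One neuron).** *Let $a\in\mathbb R^p$ and $x\in\mathbb R$, and let $g:\mathbb R\to[0,1]$ be Borel. Then*

$$\sum_{j=1}^p\Big(\mathbb Eg(\langle a,u^{j\to x}\rangle)-\mathbb Eg(\langle a,u\rangle)\Big)^2\le C(1+x^2).$$

*Proof.* **Reduction.** Discard the zero entries of $a$ and order the rest by decreasing absolute value. Write $\nu=\frac12\nu_0+\frac12\nu_1$, where $\nu_0$ has a bounded density with compact support. Generate each $u_j$ by tossing a fair coin between the two components. Let $\ell$ be the first index that uses $\nu_0$, or one more than the last index if there is none.

Condition on $\ell$ and $u_1,\dots,u_{\ell-1}$. By Jensen's inequality it suffices to bound the expectation of the resulting conditional sum. The terms with $j\le\ell$ contribute at most $\mathbb E\ell\le2$. For the other terms, we relabel and absorb a shift and a scaling into $g$. It remains to bound the sum over $j\ge2$ when

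$$u_1\sim\nu_0,\qquad u_j\sim\nu\ \ (j\ge2),\qquad \|a\|=1,\qquad |a_1|=\max_j|a_j|.$$

**Fourier estimates.** Let $\rho_j$ be the difference between the densities of $\langle a,u^{j\to x}\rangle$ and $\langle a,u\rangle$. The $j$th term is at most $\|\rho_j\|_{L^1}^2$. By Cauchy–Schwarz and Plancherel,

$$\|\rho_j\|_{L^1}^2\le\pi\int(1+y^2)\rho_j(y)^2\,dy=\frac12\int\big(|\hat\rho_j|^2+|\hat\rho_j'|^2\big)\,d\omega.\tag{D.1}$$

We have $\hat\rho_j(\omega)=\hat\nu_0(a_1\omega)\,d_j(\omega)\,P_j(\omega)$, where

$$d_j(\omega)=e^{ia_jx\omega}-\hat\nu(a_j\omega),\qquad P_j(\omega)=\prod_{l\ne1,j}\hat\nu(a_l\omega).$$

Put $U(\omega)=\sum_l\min(a_l^2\omega^2,1)$. The definition of $d_j$ gives

$$\sum_j\big(|d_j|^2+|d_j'|^2\big)\le C(1+x^2)(1+U).$$

Because $\nu$ has a density, $|\hat\nu(t)|\le e^{-c\min(t^2,1)}$. Near zero this follows from Taylor's theorem. Elsewhere it follows from $|\hat\nu(t)|<1$ and the Riemann–Lebesgue lemma. Thus $|P_j|\le Ce^{-cU}$.

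The derivative $P_j'$ obeys a bound of the same form. To see this, fix $\omega$ and split the indices $l\ne1,j$ greedily into two groups that each contribute at least $(U-3)/2$ to $U$. The product over either group has modulus at most $Ce^{-cU}$. Its derivative is bounded by $C$, since it is the characteristic function of a centered variable with bounded variance. The product rule gives $|P_j'|\le Ce^{-cU}$.

Let $\Phi=|\hat\nu_0|^2+|\hat\nu_0'|^2$. This function is bounded, and it is integrable by Plancherel. Also $U(\omega)\ge\min(\omega^2,a_1^{-2})$. Summing (D.1), we obtain

$$\sum_{j\ge2}\|\rho_j\|_{L^1}^2\le C(1+x^2)\int e^{-cU(\omega)}\Phi(a_1\omega)\,d\omega\le C(1+x^2)\Big(1+\frac{e^{-c/a_1^2}}{|a_1|}\Big).$$

The last factor is bounded. ∎

**Lemma D.2 (Variance and anti-concentration).** *Every $f$ in Assumption 1 satisfies $\operatorname{var}f\ge c$. The assumption holds with $r=c$ and $q=c/\log^2p$. Here $c$ depends only on $\nu,\beta,\kappa$.*

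*Proof.* **Single-coordinate effects.** Define $\Gamma:\mathbb R\to\mathbb R^p$ by $\Gamma_j(x)=\mathbb Ef(u^{j\to x})-\mathbb Ef(u)$. Let $\bar D$ be the diagonal matrix with entries $\mathbb E\phi'((Bu+b)_i)$, and set

$$\delta_{ij}(x)=\mathbb E\phi'\big((Bu^{j\to x}+b)_i\big)-\bar D_{ii}.$$

By Fubini's theorem, for almost every $x$,

$$\Gamma_j'(x)=(B^T\bar Dv)_j+\sum_iv_iB_{ij}\delta_{ij}(x).$$

The columns of $B$ have norm at most $1$. Cauchy–Schwarz and Lemma D.1 therefore give

$$\sum_j\Big(\sum_iv_iB_{ij}\delta_{ij}(x)\Big)^2\le\sum_iv_i^2\sum_j\delta_{ij}(x)^2\le C(1+x^2).$$

Together with $\mathbb E\Gamma(X)=0$ and $\mathbb E\delta_{ij}(X)=0$, this yields

$$\|\Gamma'(x)\|\le C(1+|x|),\qquad \|\Gamma(x)\|\le C(1+x^2),\qquad \mathbb E\Gamma'(X)=B^T\bar Dv.\tag{D.2}$$

**Upper bound on the variance.** The proof of (D.2) used only $\|B\|\le1$, so it applies to matrices of any shape. It shows that some $j$ has $\operatorname{var}\mathbb E[f\mid u_j]\le C/p$. Given $u_j$, the function $f$ has the same form with one column fewer. The law of total variance and induction give

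$$\operatorname{var}f\le C\sum_{l\le p}\frac1l\le V:=C\log p,$$

where we take the last constant large enough that $V\ge1$.

**Lower bound on the variance.** Let $w$ be the unit vector along $B^T\bar Dv$, and put $\Psi=\langle w,\Gamma\rangle$. By (D.2),

$$|\Psi(x)|\le C(1+x^2),\qquad |\Psi'(x)|\le C(1+|x|),\qquad \mathbb E\Psi'(X)\ge\beta/\kappa.$$

We claim that these three conditions force $\mathbb E\Psi(X)^2\ge c_0$ for some $c_0=c_0(\nu,\beta,\kappa)\in(0,1]$.

If not, there are locally Lipschitz functions $\Psi_k$ that satisfy them and have $\mathbb E\Psi_k(X)^2\to0$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a locally Lipschitz $\Psi_\infty$, which vanishes $\nu$-almost everywhere. The bounded functions $\Psi_k'/(1+|x|)$ converge weak-$*$ in $L^\infty$ to $\Psi_\infty'/(1+|x|)$. Testing against $(1+|x|)$ times the density of $\nu$ gives $\mathbb E\Psi_\infty'(X)\ge\beta/\kappa$. But $\Psi_\infty'$ vanishes Lebesgue-almost everywhere on the zero set of $\Psi_\infty$, and hence $\nu$-almost everywhere. This contradiction proves the claim.

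Let $S=\sum_jw_j\Psi(u_j)$ and $\vartheta=\mathbb E\Psi(X)^2\ge c_0$. Independence gives

$$\mathbb ES=0,\qquad \mathbb ES^2=\mathbb E[fS]=\vartheta,\qquad \mathbb ES^4\le C.$$

By Cauchy–Schwarz, $\operatorname{var}f\ge\vartheta\ge c_0$.

**Anti-concentration.** Set $r=\sqrt{c_0}/2$ and $q_y=\mathbb P(|f-y|\ge r)$. If $|y-\mathbb Ef|\ge3\sqrt V$, Chebyshev's inequality gives $q_y\ge3/4$. Otherwise $\mathbb E(f-y)^2\le10V$, and Hölder's inequality gives

$$\vartheta=\mathbb E[(f-y)S]\le r\sqrt\vartheta+\sqrt{10V}\,(\mathbb ES^4)^{1/4}q_y^{1/4}.$$

The first term is at most $\vartheta/2$. Hence $q_y\ge c/V^2$. ∎

## E Proofs of Main Results

Theorem 3.3 and the second parts of Theorems 3.4 and 5.1 were proved in Appendix A.

### E.1 Proof of Theorem 3.2

The rounded Gaussian is symmetric and satisfies $|\operatorname{rd}(g)|\le2|g|$, so it is $2$-subgaussian. Suppose $\xi\le1$. Theorem 3.3 with $A=0$ gives the upper bound on $\lambda^\star$. It also shows that $x_0,\dots,x_N$ span with probability at most $2Ne^{-c\mathcal E}$, so $N^\star\ge e^{c\mathcal E}/4$. The remaining claims follow from Lemma C.3 and Theorem 4.2, since $\Lambda^2\le C(1+\mathcal E)$ and $\beta\ge1/2$.

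For arbitrary $\beta,\kappa$, the class $\mathcal S$ contains the class with parameters $\max(\beta,1/2)$ and $2$, which supplies the hard instances. The guarantees follow from the second part of Lemma C.3 and Theorem 4.2. ∎

### E.2 Proof of Theorem 3.4, part 1

Conditionally on $h_{t-1}$, the variable $v^Th_t$ has the form (4.1). Lemma D.2 and the law of total variance give $\lambda^\star\ge c$. The SGD guarantee is Theorem 4.2 with $r=c$ and $q=c/\log^2p$. ∎

### E.3 Proof of Theorem 5.1, part 1

Random signs are $1$-subgaussian and supported on $\mathbb Z$. Theorem 3.3 with $\Delta=1$ gives the upper bound on $\lambda^\star$ and the lower bound on $N^\star$, as in Section E.1. Lemma C.4 and Theorem 4.2 give the other bounds, because $\Lambda^2\le C(1+\xi^4n)$ and powers of $\Lambda$ are absorbed into $Ce^{C\xi^4n}$. ∎
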